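\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}

\title{Decentralized Online Learning with Kernels\\ Follows the Harmonic Mean of the Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of agents that learn in a reproducing kernel Hilbert space (RKHS) by penalizing, at each of their own samples, the gap between their prediction and those of their neighbors. This is the Greedy Projected Penalty Method of Koppel, Paternain, Richard and Ribeiro. We ask which function the agents agree on when their inputs have different distributions. We first show that a large penalty forces consensus in the Hilbert norm on every data sequence. We then identify the consensus function for every universal kernel, convex Lipschitz loss, connected network and collection of distributions. It minimizes a risk in which inputs are weighted by the \emph{harmonic} mean of the agents' densities, and in which all agents have an equal vote on the label of each input. It equals the centralized optimum for all losses if and only if the input distributions coincide. It is zero as soon as two of them are mutually singular, and it can misclassify nearly all of the data. Finally, we use the equal vote to build a corrected method that sends the same messages and stores only local samples. This method approaches the best function that all agents can represent, and for smooth losses and bounded density ratios its mean square error has the centralized order $1/T$.
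\end{abstract}

\section{Introduction}\label{sec:intro}

We study a network in which each agent receives its own stream of examples, and all agents want the function that would be learned from the pooled streams. In an RKHS a function is stored as a list of samples and weights, so averaging functions with neighbors is expensive. Koppel, Paternain, Richard and Ribeiro \cite{KPRR} proposed an economical alternative. An agent asks its neighbors for their predictions at its current input, moves its own prediction toward theirs with a strength $c$, and compresses the result as in \cite{POLK}. Each query is answered by one scalar, and each agent stores only its own samples.

Cooperation matters most when agents see different parts of the input space. What do they agree on in that case? The analysis in \cite{KPRR} treats the update as a stochastic gradient step on a penalized pooled risk. However, the update leaves out the effect of an agent's function on its neighbors' penalties. With a common input distribution, as in the experiments of \cite{KPRR}, this only rescales $c$. With different input distributions it changes the problem being solved. The method was later surveyed in \cite{survey}, and the primal step of \cite{HALK} has the same one-sided form. To our knowledge, its limit has not been identified.

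Other work on decentralized kernel learning avoids the question by exchanging random-feature parameters \cite{COKE} or entire functions \cite{ZLCL}. Closer to our setting is work on exchanging predictions. Predd, Kulkarni and Poor \cite{PKP} recover the centralized least-squares estimator when the examples shared by neighbors span their local subspaces. Afonin and Karimireddy \cite{AK} study two agents that distill kernel ridge regressors on finite private data sets. They show that alternating distillation, which discards the labels after one round, decays to zero. They also give a matrix formula for the biased limit obtained when labels are reinjected, and they remove the bias with an infinite ensemble. Fang et al.\ \cite{Fang} analyze gossip distillation on a shared reference set and obtain convergence to a neighborhood whose size depends on the heterogeneity.

It is also known that asymmetric averaging \cite{VKSM} and unequal update rates \cite{AR} reweight the objective of a distributed gradient method. Consensus with agent-specific matrix gains is studied in \cite{TTA}, and \cite{Fang} measures disagreement in an inverse-gain metric. In our problem the gains are the agents' covariance operators. Their inverses are unbounded, need not share a domain, and need not commute with the curvature of the loss, so finite-dimensional arguments do not apply.

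In this work we determine the limit of the stochastic, compressed iteration of \cite{KPRR} as the penalty grows. We assume no shared data and nothing about the overlap or regularity of the distributions. The answer is a regularized risk minimizer under the harmonic mean of the input distributions (Theorem~\ref{thm:main}). The reason is that an agent revises its prediction near $x$ only when it samples there, so the agents that see $x$ least often are the hardest to move. We then show that the bias can be removed without changing the messages (Theorem~\ref{thm:repair}).

Section~\ref{sec:prob} defines the pooled and harmonic risks. Section~\ref{sec:alg} recalls the method of \cite{KPRR} and presents the correction. Section~\ref{sec:conv} states the results, whose proofs are in the appendices, and Section~\ref{sec:ex} works out examples.

\section{Problem Formulation}\label{sec:prob}

\subsection{Decentralized Risk Minimization}

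Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $V\ge2$ nodes. Let $L$ be its Laplacian and $\Lambda\ge 1$ the largest eigenvalue of $L$. At time $t$, agent $i$ observes $(x_{i,t},y_{i,t})\in\cX\times\cY$ with law $P_i(dx)P_i(dy|x)$. We write $P_i$ for the input distribution and fix a version of $P_i(dy|x)$ for every $x$. The stacked observations are i.i.d.\ over time, and $\E_t$ denotes expectation given those before time $t$.

Let $\cH$ be the RKHS of a kernel $\kappa$ on $\cX$, with norm $\|\cdot\|$, and put $\kappa_x=\kappa(x,\cdot)$. For $f\in\cH^V$, the network disagreement is
\[
\|f\|_L^2=\ip{f}{Lf}=\sum_{\{i,j\}\in\mathcal E}\|f_i-f_j\|^2,\qquad (Lf)_i=\sum_{j\sim i}(f_i-f_j).
\]
A bar denotes the average over agents. Given losses $\ell_i$ and $\lambda>0$, the goal is the minimizer $f^*$ over $\cH$ of the pooled risk
\begin{equation}\label{eq:R}
R(\phi)=\frac1V\sum_i\iint \ell_i(\phi(x),y)\,P_i(dy|x)\,P_i(dx)+\frac\lambda2\|\phi\|^2 .
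\end{equation}

An agent that stores only its own samples is confined to $\cH_i=\overline{\operatorname{span}}\{\kappa_x:x\in\supp P_i\}$, as noted for finite data in \cite{PKP}. Any common limit of such agents lies in $\cH_\cap=\bigcap_i\cH_i$. The best they can agree on is therefore
\[
f^\cap=\argmin_{\phi\in\cH_\cap}R(\phi).
\]
If the supports coincide, then $f^\cap=f^*$, because projecting onto $\cH_\cap$ preserves the losses and does not increase the norm. The same equality holds for the Gaussian kernel when each support has nonempty interior, since analyticity then gives $\cH_i=\cH$.

\subsection{The Harmonic Risk}

Let $\mu=\frac1V\sum_iP_i$ and $p_i=dP_i/d\mu$. The harmonic mean of the input distributions is the measure
\begin{equation}\label{eq:nu}
\nu(dx)=h(x)\,\mu(dx),\qquad h=\frac{V}{1/p_1+\dots+1/p_V},
\end{equation}
with $h=0$ wherever some $p_i$ vanishes. Any other dominating measure gives the same $\nu$. We have $\nu\le\mu$ and $\nu\le VP_i$ for each $i$, and we do not normalize $\nu$. Let $f^h$ be the minimizer over $\cH$ of the harmonic risk
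\begin{equation}\label{eq:Rh}
R_h(\phi)=\frac1V\sum_i\iint \ell_i(\phi(x),y)\,P_i(dy|x)\,\nu(dx)+\frac\lambda2\|\phi\|^2 .
\end{equation}
This risk differs from \eqref{eq:R} in two ways. An input has little weight if even one agent rarely sees it. Moreover, at a given input, \eqref{eq:R} weights the labels of agent $i$ in proportion to $p_i(x)$, whereas \eqref{eq:Rh} weights all agents equally.

\section{Algorithm Development}\label{sec:alg}

\subsection{The Greedy Projected Penalty Method}

With step-size $\eta_t>0$ and penalty $c_t>0$, Algorithm~1 of \cite{KPRR} starts from $f_0=0$ and iterates
\begin{align}
r_{i,t}&=\ell_i'(f_{i,t}(x_{i,t}),y_{i,t})+c_t(Lf_t)_i(x_{i,t}),\nonumber\\
f_{i,t+1}&=(1-\eta_t\lambda)f_{i,t}-\eta_t r_{i,t}\kappa_{x_{i,t}}+e_{i,t}.\label{eq:gppm}
\end{align}
Here $e_{i,t}$ is the error made by kernel orthogonal matching pursuit (KOMP) with budget $\epsilon_t$. We use two properties of KOMP: it adds no point to the dictionary, and $\|e_{i,t}\|\le\epsilon_t$.

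\begin{remark}\label{rem:gap}
In \cite{KPRR}, the direction in \eqref{eq:gppm} is taken to be an unbiased estimate of the gradient of
\[
\psi_c(f)=\sum_i\Big(\E\,\ell_i(f_i(x_i),y_i)+\frac\lambda2\|f_i\|^2+\frac c2\sum_{j\sim i}\int(f_i-f_j)^2dP_i\Big).
\]
The gradient with respect to $f_i$ also contains $c\sum_{j\sim i}\int(f_i-f_j)(x)\kappa_x\,P_j(dx)$. Sampling this term would put the neighbors' inputs in the dictionary of agent $i$.

To see that the omission matters, take $V=2$, $\cX=\{0,1\}$, $\kappa(x,x')=\mathbf 1\{x=x'\}$ and the logistic loss with all labels $+1$. Let agent 1 always see $0$ and agent 2 always see $1$. Then $f_{2,t}(0)=0$ for all $t$, while the minimizer $f_c^*$ of $\psi_c$ has $f^*_{c,2}(0)=\frac{c}{c+\lambda}f^*_{c,1}(0)>0$. Thus the convergence to $f_c^*$ stated in Corollary~1 of \cite{KPRR} does not hold, and a new analysis is needed.
\end{remark}

Our analysis follows the density of the kernel weights with respect to $P_i$. On $\prod_iL^2(P_i)$, write $\ip{a}{b}_P=\sum_i\int a_ib_i\,dP_i$, and define
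\[
(Sa)_i=\int a_i(x)\kappa_x\,P_i(dx),\qquad S_ha=\int\bar a(x)\kappa_x\,\nu(dx).
\]
The reproducing property gives $\ip{Sa}{f}=\ip{a}{f}_P$. Put $g_{i,t}(x)=\int\ell_i'(f_{i,t}(x),y)P_i(dy|x)$. Starting from $a_0=0$, define at every $x\in\cX$
\begin{equation}\label{eq:a}
a_{t+1}=(1-\eta_t\lambda)a_t-\eta_t(g_t+c_tLf_t).
\end{equation}
The columns of $L$ sum to zero, so the penalty cancels from $\bar a_t$. Hence $F_t=S_ha_t$ satisfies
\begin{equation}\label{eq:F}
F_{t+1}=(1-\eta_t\lambda)F_t-\eta_t\int\bar g_t(x)\kappa_x\,\nu(dx).
\end{equation}
This is gradient descent on $R_h$, except that the losses are differentiated at the $f_{i,t}$. The main task is to show that each $f_{i,t}$ stays close to $F_t$.

\subsection{A Correction with the Same Messages}

An equal vote on labels loses the information of how often each agent sees $x$. An equal vote on accumulated gradients keeps it, because their plain average is what a centralized learner would compute. We therefore give each agent a private function $s_i$ that accumulates its gradients. The public function $f_i$ runs the penalty update with the square loss and the pseudo-label $s_i(x)$. Tracking an average of private signals is the idea behind dynamic average consensus \cite{FYL}. Here the signals are functions, and the tracking error is observed at one local point per step.

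\begin{algorithm}[h]
\caption{Penalty Method with Private Accumulators}\label{alg:new}
\begin{algorithmic}
\REQUIRE penalty $c$; set $\gamma=\frac1{4(1+c\Lambda)}$, $\eta_t=\frac{6}{\lambda(t+12)}$, $\epsilon_t=K\eta_t^{3/2}$, $f_0=s_0=0$
\FOR{$t=0,1,\dots$, at all agents $i$ in parallel}
\STATE Observe $(x,y)=(x_{i,t},y_{i,t})$ and obtain $f_{j,t}(x)$ from each neighbor $j$
\STATE $\tilde s=(1-\eta_t\lambda)s_{i,t}-\eta_t\,\ell_i'(f_{i,t}(x),y)\,\kappa_x$
\STATE $\tilde f=(1-\eta_t\lambda)f_{i,t}-\gamma\,[f_{i,t}(x)-s_{i,t}(x)+c(Lf_t)_i(x)]\,\kappa_x$
\STATE $s_{i,t+1}=\mathrm{KOMP}(\tilde s,\epsilon_t)$, \quad $f_{i,t+1}=\mathrm{KOMP}(\tilde f,\epsilon_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:new} gives the resulting method, where $K\ge0$ is an arbitrary compression constant. It estimates no densities, and both functions of an agent are built from that agent's samples.

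\section{Convergence Analysis}\label{sec:conv}

We first analyze \eqref{eq:gppm} and then Algorithm~\ref{alg:new}. The following conditions are used.

\begin{assumption}\label{as:k}
The sets $\cX\subset\R^d$ and $\cY\subset\R$ are compact. The kernel is continuous and scaled so that $\kappa(x,x)\le1$.
\end{assumption}

\begin{assumption}\label{as:l}
Each $\ell_i$ is Borel, $\ell_i(0,\cdot)$ is bounded, and $\ell_i(\cdot,y)$ is convex and $C$-Lipschitz, with right derivative $\ell_i'(\cdot,y)$.
\end{assumption}

\begin{assumption}\label{as:s}
The parameters of \eqref{eq:gppm} are deterministic and satisfy
\[
\eta_t\lambda\le\tfrac12,\qquad \eta_tc_t\Lambda\le\tfrac14,\qquad \epsilon_t\le K\eta_t^{3/2},\qquad c_{t+1}\le(1+\eta_t\lambda/2)\,c_t .
\]
\end{assumption}

Assumption~\ref{as:l} covers the logistic, hinge and Huber losses. We call the losses \emph{smooth} if each $\ell_i'(\cdot,y)$ is $\beta$-Lipschitz. The compression budget is that of \cite{KPRR}. Some bound on $\eta_tc_t\Lambda$ is necessary, since on a one-point space with $\kappa=1$ the linear part of \eqref{eq:gppm} is unstable when $\eta c\Lambda>2$. Throughout, $\Gamma=V(C^2+K^2/\lambda)$.

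Theorem~2 of \cite{KPRR} concerns Hilbert-norm consensus of $f_c^*$ as $c\to\infty$, under a non-orthogonality hypothesis. For the iterates themselves, no such hypothesis is needed and there is an explicit rate.

\begin{proposition}\label{prop:cons}
Under Assumptions~\ref{as:k}--\ref{as:s}, for every data sequence and every $t$, the iterates \eqref{eq:gppm} satisfy
\[
\sum_{\{i,j\}\in\mathcal E}\|f_{i,t}-f_{j,t}\|^2\le\frac{4\Gamma}{\lambda c_t}.
\]
\end{proposition}
\begin{proof}See Appendix B.\end{proof}

The next lemma is the key estimate. The weight densities stay bounded as $c_t\to\infty$, although \eqref{eq:a} contains a term proportional to $c_t$. For almost sure statements we use the additional condition
\begin{equation}\label{eq:as}
c_t\eta_t\text{ is nonincreasing},\qquad \sum_tc_t\eta_t^2<\infty .
\end{equation}

\begin{lemma}\label{lem:energy}
Under Assumptions~\ref{as:k}--\ref{as:s}, put $n_t=f_t-Sa_t$, $A_t=\|a_t\|_P^2$ and $N_t=c_t\Lambda\|n_t\|^2$. Then for all $t$,
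\[
\E A_t\le 9\Gamma/\lambda^2,\qquad \E N_t\le10\Gamma/\lambda .
\]
If \eqref{eq:as} holds, both sequences are almost surely bounded.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

A kernel is \emph{universal} if $\cH$ is dense in $C(\cX)$, as is the case for the Gaussian kernel \cite{Steinwart}. For such kernels, agreement with bounded weight densities is possible only near $S_ha_t$. Together with \eqref{eq:F}, this gives our main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:k}--\ref{as:s} hold and let $\kappa$ be universal. The iterates \eqref{eq:gppm} satisfy the following for every agent $i$.
\begin{enumerate}
\item[(i)] There is a function $\Delta$, independent of the step-sizes, with $\Delta(c)\to0$ as $c\to\infty$, such that for constant penalty $c_t=c$ and all $t$,
\[
\E\|f_{i,t}-f^h\|^2\le 2\|f^h\|^2\prod_{k<t}(1-\eta_k\lambda)+\Delta(c).
\]
\item[(ii)] If $c_t\to\infty$ and $\sum_t\eta_t=\infty$, then $\E\|f_{i,t}-f^h\|^2\to0$. If \eqref{eq:as} also holds, then $\|f_{i,t}-f^h\|\to0$ with probability $1$.
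\item[(iii)] Suppose that the losses are smooth, and that there are functions $w_j$ with $\sum_jw_j=1$ and $w_jP_j=\nu/V$ such that multiplication by $w_j$ is bounded on $\cH$. Then (i) holds with $\Delta(c)=O(1/c)$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix D.\end{proof}

All conditions in (ii) hold for $\eta_t=(t+t_0)^{-3/4}$ and $c_t=(t+t_0)^{1/4}$ with $t_0$ large. The condition on the $w_j$ holds when $\cH$ is a Sobolev space on a cube and the $P_j$ have smooth positive densities, with $w_j=p_j^{-1}/\sum_kp_k^{-1}$. Universality cannot simply be dropped: for $\kappa\equiv1$, \eqref{eq:gppm} is ordinary distributed gradient descent on $R$.

The limit does not depend on the graph, so adding links does not reduce the bias. We can also say exactly when the bias is absent.

\begin{corollary}\label{cor}
For a universal kernel, $f^h=f^*$ for all losses satisfying Assumption~\ref{as:l} if and only if $P_1=\dots=P_V$. Moreover, for any two agents $i$ and $j$, adjacent or not,
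\[
\|f^h\|\le\frac C\lambda\,\nu(\cX)\le\frac{CV}{\lambda}\int\min(p_i,p_j)\,d\mu .
\]
In particular, $f^h=0$ if two of the input distributions are mutually singular.
\end{corollary}
\begin{proof}
Equal input distributions give $R_h=R$. Conversely, the loss $\ell_i(u,y)=-u$ gives $\lambda f^*=\int\kappa_x\,d\mu$ and $\lambda f^h=\int\kappa_x\,d\nu$. If these agree, universality gives $\nu=\mu$. The harmonic and arithmetic means of the $p_i$ then agree almost everywhere, so the $p_i$ are equal.

For the bound, strong convexity gives $\frac\lambda2\|f^h\|^2\le R_h(0)-R_h(f^h)\le C\nu(\cX)\|f^h\|-\frac\lambda2\|f^h\|^2$. Finally, $h\le V\min(p_i,p_j)$.
\end{proof}

The corrected method reaches the benchmark $f^\cap$ of Section~\ref{sec:prob}, whether or not the kernel is universal.

\begin{thm}\label{thm:repair}
Under Assumptions~\ref{as:k} and \ref{as:l}, Algorithm~\ref{alg:new} satisfies the following for every agent $i$.
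\begin{enumerate}
\item[(i)] For arbitrary distributions, $\lim_{c\to\infty}\limsup_{t\to\infty}\E\|f_{i,t}-f^\cap\|^2=0$.
\item[(ii)] Suppose that the losses are smooth and that $P_j\le BP_k$ for some $B$ and all $j,k$. With $c=\sqrt T$,
\[
\frac1T\sum_{t=T}^{2T-1}\E\|f_{i,t}-f^*\|^2_{L^2(\mu)}=O(1/T),
\]
where the constant depends only on $B,C,K,\beta,\lambda$ and the graph.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix E.\end{proof}

The order $1/T$ cannot be improved even by a centralized learner, since a one-point input space with the loss $\ell(u,y)=-uy$ already contains the problem of estimating a mean.

\section{Analytical Examples}\label{sec:ex}

We use a Gaussian kernel and the logistic loss $\ell(u,y)=\log(1+e^{-uy})$.

\subsection{Label Heterogeneity}

\textbf{One class per agent.} Let agent 1 see only positive examples and agent 2 only negative ones, with any input distributions $P_1\ne P_2$. Since $\ell(u,1)+\ell(u,-1)$ is even, $R_h$ is even and $f^h=0$. Theorem~\ref{thm:main} gives $\sup_t\E\|f_{i,t}\|^2\le\Delta(c)$. Thus the predicted class probabilities tend to $1/2$ as $c$ grows, at every input and for every training horizon. In contrast, $f^*\ne0$, because $\nabla R(0)=-\frac14\int\kappa_x\,d(P_1-P_2)\ne0$.

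\textbf{A reversed classifier.} Let $V=3$, let $\cX$ be the vertices of an equilateral triangle, and fix $0<\xi<1/4$. Agent $i$ sees vertex $i$ with probability $1-2\xi$ and label $+1$. It sees each other vertex with probability $\xi$ and label $-1$. By symmetry, $f^*$ and $f^h$ are constant on $\cX$. The pooled loss $(1-2\xi)\ell(u,1)+2\xi\ell(u,-1)$ has negative derivative at $0$, so $f^*>0$ and its error rate is $2\xi$. The harmonic loss is a positive multiple of $\ell(u,1)+2\ell(u,-1)$, so $f^h<0$ and its error rate is $1-2\xi$. Theorem~\ref{thm:repair}(ii) applies to this example.

\subsection{Disjoint Inputs}

\textbf{Sensors covering separate regions.} Suppose that every support has nonempty interior and that two supports are disjoint. Then $f^h=0$ while $f^\cap=f^*$. Under a growing penalty, \eqref{eq:gppm} drives the entire network to zero, although each agent could approximate $f^*$ with its own samples. Algorithm~\ref{alg:new} approaches $f^*$ with the same messages.

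\textbf{A partitioned data set.} Suppose that each agent samples repeatedly from its own part of a finite set of distinct inputs. The $P_i$ are then mutually singular, even if all the data came from one source, so $f^h=0$. Here $\cH_\cap=\{0\}$ as well, and exact nontrivial consensus requires storing nonlocal points. The experiments of \cite{KPRR} stream the whole training set to every agent, which is the case of equal distributions in Corollary~\ref{cor}.

\section{Conclusion}

Penalizing disagreement at one's own samples always produces consensus as the penalty grows. For universal kernels, the agents agree on the minimizer of the harmonic risk. If they exchange predictions of accumulated gradients instead, they approach the best function they can all represent. We have not described the dynamics of \eqref{eq:gppm} for a moderate fixed penalty, and outside Theorem~\ref{thm:main}(iii) we give no rate for $\Delta(c)$. Finding that rate for the Gaussian kernel, and bounding the model order of Algorithm~\ref{alg:new}, remain open.

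\section*{Appendix A: Auxiliary Results}

Write $\alpha_t=\eta_t\lambda\le1/2$. We drop the index $t$ within a single step. We repeatedly use $|\phi(x)|\le\|\phi\|$ and the convexity inequality
\begin{equation}\label{eq:cvx}
\|u+e\|^2\le\frac{\|u\|^2}{1-\alpha}+\frac{\|e\|^2}{\alpha},
\end{equation}
which holds for any seminorm. We also use the following elementary fact about nonnegative sequences, valid when $\sigma_t\in[0,1]$ and $\sum_t\sigma_t=\infty$:
\begin{equation}\label{eq:seq}
u_{t+1}\le(1-\sigma_t)u_t+\sigma_tv_t\ \text{ for all }t\quad\Longrightarrow\quad\limsup_t u_t\le\limsup_t v_t .
\end{equation}
The next two lemmas are standard. The first is a form of Ehrling's lemma.

\begin{lemma}\label{lem:ehr}
Let $J_1,J_2$ be bounded linear maps from one Hilbert space into Hilbert spaces. Suppose that $J_1$ is compact and $\ker J_2\subset\ker J_1$. For each $\theta>0$ there is $B_\theta$ such that $\|J_1u\|\le\theta\|u\|+B_\theta\|J_2u\|$ for all $u$.
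\end{lemma}
\begin{proof}
Otherwise there are unit vectors $u_k$ with $\|J_1u_k\|>\theta+k\|J_2u_k\|$, so $J_2u_k\to0$. A subsequence converges weakly to some $u$ with $J_2u=0$. Compactness gives $\|J_1u\|\ge\theta$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:desc}
Let $\rho_i$ be measures on $\cX\times\cY$ of mass at most $1$. Let $f^\circ$ minimize $\Phi(\phi)=\frac1V\sum_i\int\ell_i(\phi(x),y)\,d\rho_i+\frac\lambda2\|\phi\|^2$ over a closed subspace of $\cH$. For $F$ in that subspace and $f\in\cH^V$, put
\[
q=\frac1V\sum_i\int\ell_i'(f_i(x),y)\kappa_x\,d\rho_i,\qquad \zeta^2=\frac1V\sum_i\int(f_i-F)^2d\rho_i .
\]
Then $2\ip{\lambda F+q}{F-f^\circ}\ge\lambda\|F-f^\circ\|^2-\chi(\zeta)$ with $\chi(\zeta)=4C\zeta$. For smooth losses, this also holds with $\chi(\zeta)=\beta^2\zeta^2/\lambda$.
\end{lemma}
\begin{proof}
Convexity and the Lipschitz bound give, pointwise,
\[
\ell_i'(f_i)(F-f^\circ)\ge\ell_i(f_i)-\ell_i(f^\circ)-C|F-f_i|\ge\ell_i(F)-\ell_i(f^\circ)-2C|F-f_i|.
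\]
Integrate, and add $\lambda\ip{F}{F-f^\circ}=\frac\lambda2(\|F\|^2-\|f^\circ\|^2+\|F-f^\circ\|^2)$. Since $\Phi(F)-\Phi(f^\circ)\ge\frac\lambda2\|F-f^\circ\|^2$, we obtain
\[
\ip{\lambda F+q}{F-f^\circ}\ge\lambda\|F-f^\circ\|^2-2C\zeta .
\]
This proves the first claim. For smooth losses, apply the last inequality with every $f_i$ replaced by $F$, which changes $q$ by at most $\beta\zeta$ in norm. Then use $2\beta\zeta\|F-f^\circ\|\le\lambda\|F-f^\circ\|^2+\beta^2\zeta^2/\lambda$.
\end{proof}

\section*{Appendix B: Proof of Proposition \ref{prop:cons}}

Put $D_t=c_t\|f_t\|_L^2$ and $v_{i,t}=r_{i,t}\kappa_{x_{i,t}}$. Then $\|v\|\le|r|$, where $|r|$ is the Euclidean norm. The reproducing property and the definition of $r$ give
\[
2c\ip{Lf}{v}=2\sum_i(r_i-\ell_i')r_i\ge|r|^2-VC^2 .
\]
Apply \eqref{eq:cvx} to \eqref{eq:gppm} in the seminorm $\|\cdot\|_L$. Using $\eta c\Lambda\le1/4$ and $\|e\|^2\le VK^2\eta^3$,
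\begin{align*}
c_t\|f_{t+1}\|_L^2&\le(1-\alpha)D_t-2\eta c\ip{Lf}{v}+2\eta^2c\Lambda|r|^2+c\Lambda VK^2\eta^2/\lambda\\
&\le(1-\alpha)D_t-\tfrac\eta2|r|^2+\eta\Gamma .
\end{align*}
Move the term in $|r|^2$ to the left and multiply by $1+\alpha/2\ge c_{t+1}/c_t$. This yields
\begin{equation}\label{eq:D}
D_{t+1}+\tfrac{\eta_t}2|r_t|^2\le(1-\alpha_t/2)D_t+2\eta_t\Gamma .
\end{equation}
Since $D_0=0$, induction gives $D_t\le4\Gamma/\lambda$. \hfill$\blacksquare$

\section*{Appendix C: Proof of Lemma \ref{lem:energy}}

\textbf{The remainder.} Let $m_t=g_t+c_tLf_t$, so that $\E_tv_t=Sm_t$. By \eqref{eq:gppm} and \eqref{eq:a},
\[
n_{t+1}=(1-\alpha)n_t-\eta(v_t-\E_tv_t)+e_t .
\]
Hence \eqref{eq:cvx} gives $\E_t\|n_{t+1}\|^2\le(1-\alpha)\|n_t\|^2+2\eta^2\E_t|r|^2+\eta^2\Gamma$. With $b_t=4\Lambda c_t\eta_t\le1$, it follows that
\begin{equation}\label{eq:N}
\E_tN_{t+1}\le(1-\alpha_t/2)N_t+b_t\eta_t\big(\E_t|r_t|^2+\Gamma\big).
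\end{equation}
Adding twice \eqref{eq:D} and taking expectations eliminates $|r_t|^2$:
\[
\E[N_{t+1}+2D_{t+1}]\le(1-\alpha_t/2)\,\E[N_t+2D_t]+5\eta_t\Gamma .
\]
Therefore $\E N_t\le10\Gamma/\lambda$.

\textbf{The weight densities.} The penalty dissipates $\|a\|_P^2$ up to the remainder. Indeed,
\[
c\ip{a}{Lf}_P=c\ip{Sa}{Lf}=c\|f\|_L^2-c\ip{n}{Lf}\ge-\tfrac c4\|n\|_L^2\ge-\tfrac14N .
\]
Also $|\ip{a}{g}_P|\le\frac\lambda2A+\frac{\Gamma}{2\lambda}$. Proposition~\ref{prop:cons} gives $\eta\|m\|_P^2\le2\eta\Gamma+2\eta c\Lambda D\le3\Gamma/\lambda$. Substituting these three bounds into
\[
A_{t+1}=(1-\alpha)^2A_t-2\eta(1-\alpha)\ip{a}{m}_P+\eta^2\|m\|_P^2
\]
shows that, on every sample path,
\begin{equation}\label{eq:A}
A_{t+1}\le(1-\alpha_t)A_t+\eta_t\big(4\Gamma/\lambda+N_t/2\big).
\end{equation}
Therefore $\E A_t\le9\Gamma/\lambda^2$.

\textbf{Almost sure bounds.} Under \eqref{eq:as}, $b_t$ is nonincreasing and $\sum_tb_t\eta_t<\infty$. Since $D_0=0$ and $D_t\ge0$, summation by parts gives $\sum_{t\le T}b_t(D_t-D_{t+1})\le0$. Hence \eqref{eq:D} implies $\sum_tb_t\eta_t|r_t|^2\le4\Gamma\sum_tb_t\eta_t$. The sum over $t$ of the last term in \eqref{eq:N} thus has finite mean.

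The Robbins--Siegmund theorem \cite{RS} states that a nonnegative adapted sequence with $\E_tN_{t+1}\le N_t+u_t$ converges almost surely if the $u_t\ge0$ are adapted and almost surely summable. So $N_t$ is almost surely bounded, and by \eqref{eq:A} so is $A_t$. \hfill$\blacksquare$

\section*{Appendix D: Proof of Theorem \ref{thm:main}}

\textbf{Exact agreement.} Suppose that $\|Sa\|_L=0$. Since the graph is connected, all $(Sa)_i$ are equal, so the finite signed measures $a_iP_i$ give the same integral to each $\phi\in\cH$. By universality they coincide. That is, there is a function $u$ with $a_ip_i=u$ for all $i$, $\mu$-almost everywhere. Where all $p_i$ are positive,
\[
h\,\bar a=h\,u\,\frac1V\sum_i\frac1{p_i}=u .
\]
Where some $p_i$ vanishes, both $u$ and $h$ vanish. Hence $(Sa)_i=S_ha$ for every $i$.

\textbf{Approximate agreement.} For a finite measure $\rho$ on $\cX$, the restriction map $\cH\to L^2(\rho)$ has squared Hilbert--Schmidt norm $\int\kappa(x,x)d\rho<\infty$. So it and its adjoint are compact. It follows that $S$ is compact, and so is $S_h$, because $\nu\le VP_i$. Apply Lemma~\ref{lem:ehr} to $J_1a=((Sa)_i-S_ha)_i$ and $J_2=L^{1/2}S$. For every $\theta>0$,
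\begin{equation}\label{eq:ehr}
\max_i\|(Sa)_i-S_ha\|\le\theta\|a\|_P+B_\theta\|Sa\|_L .
\end{equation}
Let $\delta_t=\max_i\|f_{i,t}-F_t\|$. We have $Sa_t=f_t-n_t$, and both $\|n_t\|^2$ and $\|n_t\|_L^2$ are at most $N_t/c_t$. Therefore
\begin{equation}\label{eq:delta}
\delta_t\le\theta\sqrt{A_t}+(1+B_\theta)\frac{\sqrt{D_t}+\sqrt{N_t}}{\sqrt{c_t}} .
\end{equation}
By Proposition~\ref{prop:cons} and Lemma~\ref{lem:energy}, $(\E\delta_t^2)^{1/2}\le\omega(c_t)$, where
\[
\omega(c)=\inf_{\theta>0}\Big\{\frac{3\theta\sqrt\Gamma}{\lambda}+6(1+B_\theta)\sqrt{\frac{\Gamma}{\lambda c}}\Big\}\longrightarrow0\quad\text{as }c\to\infty .
\]

\textbf{Descent.} By \eqref{eq:F}, $\|F_t\|\le C/\lambda$, so $\|F_{t+1}-F_t\|\le2C\eta_t$. Apply Lemma~\ref{lem:desc} with $\rho_i=\nu(dx)P_i(dy|x)$, for which $\Phi=R_h$ and $\zeta\le\delta_t$. Since $4\eta_t\le1/c_t$,
\begin{equation}\label{eq:Fdesc}
\|F_{t+1}-f^h\|^2\le(1-\alpha_t)\|F_t-f^h\|^2+\eta_t\big(\chi(\delta_t)+C^2/c_t\big).
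\end{equation}
For either choice of $\chi$, we have $\E\chi(\delta_t)\le\chi(\omega(c_t))$. Iterate \eqref{eq:Fdesc} from $F_0=0$ and use $\|f_{i,t}-f^h\|^2\le2\delta_t^2+2\|F_t-f^h\|^2$. This proves (i) with
\[
\Delta(c)=2\omega(c)^2+\frac2\lambda\Big(\chi(\omega(c))+\frac{C^2}{c}\Big).
\]

For (ii), mean square convergence follows from \eqref{eq:Fdesc} and \eqref{eq:seq}. Under \eqref{eq:as}, Lemma~\ref{lem:energy} and \eqref{eq:delta} show that almost surely $\limsup_t\delta_t\le\theta\sup_t\sqrt{A_t}<\infty$ for every $\theta>0$. Thus $\delta_t\to0$ almost surely, and we apply \eqref{eq:seq} to \eqref{eq:Fdesc} on each sample path.

For (iii), the properties of the $w_j$ give, for all $\phi\in\cH$,
\[
\ip{S_ha-(Sa)_i}{\phi}=\sum_j\ip{(Sa)_j-(Sa)_i}{w_j\phi}.
\]
Summing along a path in the graph gives $\|(Sa)_j-(Sa)_i\|\le\sqrt V\|Sa\|_L$. So \eqref{eq:ehr} holds with $B_\theta$ independent of $\theta$, and $\omega(c)=O(c^{-1/2})$. The quadratic choice of $\chi$ then gives $\Delta(c)=O(1/c)$. \hfill$\blacksquare$

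\section*{Appendix E: Proof of Theorem \ref{thm:repair}}

Almost surely, $f_t$, $s_t$ and their respective compression errors $e_t$, $e_t'$ lie in $\cU=\prod_i\cH_i$. Let $Q$ be the orthogonal projection of $\cH^V$ onto $\cU$, and define $M=I+cQL$ on $\cU$. This operator is self-adjoint, and $I\preceq M\preceq I/(4\gamma)$. Write $\|z\|_M^2=\ip{z}{Mz}$.

Let $\Pi$ be the orthogonal projection of $\cH$ onto $\cH_\cap$. The kernel of $QL$ on $\cU$ consists of the tuples $(\phi,\dots,\phi)$ with $\phi\in\cH_\cap$. The orthogonal projection onto this kernel is $\Pi_0s=(\Pi\bar s,\dots,\Pi\bar s)$. In this appendix we set
\[
z_t=f_t-M^{-1}s_t,\qquad F_t=\Pi\bar s_t ,
\]
so that
\begin{equation}\label{eq:split}
f_t-(F_t,\dots,F_t)=z_t+(M^{-1}-\Pi_0)s_t .
\end{equation}
Induction gives $\|s_{i,t}\|\le(C+K\sqrt{\eta_0})/\lambda$. Constants in $O(\cdot)$ below do not depend on $c$ or $t$.

\textbf{Tracking.} Projection onto $\cH_i$ preserves values on $\supp P_i$. Hence the bracket in Algorithm~\ref{alg:new} equals $r_i:=(Mz_t)_i(x_{i,t})$. Put $v_i=r_i\kappa_{x_{i,t}}$ and $\hat q_i=\ell_i'(f_{i,t}(x_{i,t}),y_{i,t})\kappa_{x_{i,t}}$. Then
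\[
z_{t+1}=(1-\alpha)z_t-\gamma v+\eta M^{-1}\hat q+(e-M^{-1}e').
\]
We have $\ip{Mz}{v}=|r|^2$, $\E_t|r|^2=\|Mz\|_P^2$ and $\E_t\ip{z}{\hat q}\le\sqrt\Gamma\|z\|_P$. Moreover,
\[
\frac{\|\gamma v-\eta M^{-1}\hat q\|_M^2}{1-\alpha}\le\gamma|r|^2+4\eta^2VC^2,\qquad
\frac{\|e-M^{-1}e'\|_M^2}{\alpha}\le\frac{VK^2\eta^2}{\gamma\lambda}.
\]
Thus \eqref{eq:cvx} yields
\[
\E_t\|z_{t+1}\|_M^2\le(1-\alpha)\|z_t\|_M^2-\gamma\|Mz_t\|_P^2+2\eta\sqrt\Gamma\,\|z_t\|_P+\eta^2\Gamma/\gamma .
\]
The restriction map $\cU\to\prod_iL^2(P_i)$ is compact. It is also injective: an element of $\cH_i$ that vanishes $P_i$-almost everywhere vanishes on $\supp P_i$ by continuity, and so is orthogonal to $\cH_i$. Since $M$ is invertible, Lemma~\ref{lem:ehr} gives
\begin{equation}\label{eq:ehr2}
\|z\|_P\le\theta\|z\|_M+B'\|Mz\|_P
\end{equation}
for some $B'=B'(\theta,c)$. Put $X_t=\E\|z_t\|_M^2$ and $Y_t=\E\|Mz_t\|_P^2$. Two applications of Young's inequality give
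\begin{equation}\label{eq:X}
X_{t+1}+\frac\gamma2Y_t\le\Big(1-\frac{\alpha_t}2\Big)X_t+\frac{2\eta_t\Gamma\theta^2}{\lambda}+\frac{(1+2B'^2)\Gamma\eta_t^2}{\gamma}.
\end{equation}

\textbf{Descent.} The update of $s_t$ gives
\[
F_{t+1}=F_t-\eta\Big(\lambda F_t+\frac1V\sum_i\Pi\hat q_i\Big)+\Pi\bar e'.
\]
Put $U_t=\E\|F_t-f^\cap\|^2$ and $\zeta_t^2=\frac1V\sum_i\int(f_{i,t}-F_t)^2dP_i$. Separate the compression error by $\|u+e\|^2\le(1+\frac\alpha2)\|u\|^2+(1+\frac2\alpha)\|e\|^2$. Since $F_t-f^\cap\in\cH_\cap$, the projection $\Pi$ drops out of the cross term. Lemma~\ref{lem:desc} with $\Phi=R$ on $\cH_\cap$ then gives
\begin{equation}\label{eq:U}
U_{t+1}\le(1-\alpha_t/2)U_t+2\eta_t\,\E\chi(\zeta_t)+O(\eta_t^2).
\end{equation}

\textbf{Part (i).} For fixed $c$, \eqref{eq:X} and \eqref{eq:seq} give $\limsup_tX_t\le4\Gamma\theta^2/\lambda^2$ for every $\theta>0$. Hence $X_t\to0$.

Let $\mathcal C\subset\cU$ be the product over $i$ of the closed convex hulls of $\{u\kappa_x:|u|\le C/\lambda,\ x\in\supp P_i\}$. This set is compact, convex and independent of $c$. We have $s_{t+1}=(1-\alpha)s_t+\alpha(-\hat q/\lambda)+e'$, where $-\hat q/\lambda\in\mathcal C$ and $\|e'\|\le K\sqrt V\eta^{3/2}$. By \eqref{eq:seq}, the distance from $s_t$ to $\mathcal C$ is bounded by a deterministic sequence that tends to zero.

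By the spectral theorem, $M^{-1}-\Pi_0$ has norm at most $1$ and tends strongly to zero as $c\to\infty$. The convergence is therefore uniform on $\mathcal C$, that is, $\varrho(c):=\sup_{s\in\mathcal C}\|(M^{-1}-\Pi_0)s\|\to0$. Now \eqref{eq:split} gives
\[
\limsup_t\sum_i\E\|f_{i,t}-F_t\|^2\le\varrho(c)^2 .
\]
With $\chi(\zeta)=4C\zeta$, \eqref{eq:U} and \eqref{eq:seq} give $\limsup_tU_t\le16C\varrho(c)/\lambda$. These two bounds prove (i).

\textbf{Part (ii).} The supports now coincide. Hence $f^\cap=f^*$, the operator $M$ acts pointwise as the matrix $I+cL\succeq I$, and $\|M^{-1}-\Pi_0\|=O(1/c)$. Furthermore,
\[
\|z\|_P^2\le B\int|z(x)|^2dP_1\le B\int|(Mz)(x)|^2dP_1\le B^2\|Mz\|_P^2 .
\]
So \eqref{eq:ehr2} and \eqref{eq:X} hold with $\theta=0$ and $B'=B$. With $c=\sqrt T$, \eqref{eq:split} gives $\E\zeta_t^2=O(Y_t+1/T)$.

Put $\tau_t=t+12$, so that $\alpha_t/2=3/\tau_t$. Bernoulli's inequality gives $\tau_t^k(1-\alpha_t/2)\le\tau_{t-1}^k$ for $k=2,3$. Multiply \eqref{eq:X} by $\tau_t^2$ and telescope from $X_0=0$ to obtain
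\begin{equation}\label{eq:Y}
\sum_{t<2T}\tau_t^2Y_t=O(T/\gamma^2)=O(T^2).
\end{equation}
Next multiply \eqref{eq:U}, with the quadratic $\chi$, by $\tau_t^3$ and telescope. For $t\le2T$,
\[
\tau_{t-1}^3U_t\le11^3\|f^*\|^2+O\Big(\sum_{k<2T}\big[\tau_k^2(Y_k+1/T)+\tau_k\big]\Big)=O(T^2),
\]
where we used $\|f^*\|\le C/\lambda$. Thus $U_t=O(1/T)$ for $T\le t<2T$. By \eqref{eq:Y}, the average of $Y_t$ over this range is $O(1/T)$, and hence so is that of $\E\zeta_t^2$. Finally, $\mu\le BP_i$ gives
\[
\|f_{i,t}-f^*\|_{L^2(\mu)}^2\le2BV\zeta_t^2+2\|F_t-f^*\|^2,
\]
which proves (ii). \hfill$\blacksquare$

\end{document}
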